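# Causal Lipschitz Parametrization of the Solutions of a Nonconvex Differential Inclusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a compact-valued multifunction on $\mathbb R^n$ that is measurable in time, Lipschitz in the state and integrably bounded. Without convexity, $F$ may have no continuous selection. We prove that the solutions of $\dot x\in F(t,x)$ are nevertheless exactly the outputs of a causal Lipschitz control system with memory. More precisely, we construct a causal retraction of the space of all absolutely continuous arcs onto the solution set. It is Lipschitz from the $W^{1,1}$ norm to the uniform norm, it moves every relaxed solution by at most a prescribed $\varepsilon$, and its Lipschitz constant is independent of $\varepsilon$. An example shows that the uniform norm cannot be replaced by the $W^{1,1}$ norm. The theorem extends to hereditary inclusions and, for bounded $F$ under an inward pointing condition, to one smooth state constraint.

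## 1 Introduction

We study the differential inclusion
$$\dot x(t)\in F(t,x(t))\quad\text{a.e. in }[0,1],\tag{1}$$
where $F$ has compact values in $\mathbb R^n$ and is measurable in $t$, Lipschitz in $x$ and integrably bounded. If the values are convex, the theorem of Lojasiewicz and Ornelas (see [3, 15]) gives $F(t,x)=f(t,x,U)$ with $f$ Lipschitz in $(x,u)$. The solutions of (1) are then the outputs $\Phi(\xi,u)$ of a control system with initial state $\xi$ and control $u$, and one can arrange that
$$\max_{s\le t}|\Phi(\xi,u)(s)-\Phi(\xi',u')(s)|\le C\Big(|\xi-\xi'|+\int_0^t|u-u'|\,ds\Big).\tag{2}$$
This inequality expresses both Lipschitz dependence and causality: the output up to time $t$ depends on the control only up to time $t$.

For nonconvex $F$, such an $f$ need not exist. Zhu [18] met this obstacle in deriving necessary conditions under endpoint constraints. He avoided it by parametrizing $\operatorname{co}F$ and approximating finite-dimensional families of relaxed solutions by continuous families of solutions of (1).

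Our purpose is to parametrize the nonconvex inclusion itself. We show that there is always a map $\Phi$ that satisfies (2) and whose range is the whole solution set of (1). The price is that the velocity at time $t$ may depend on the past. The map comes from a single retraction of all arcs onto the solutions, and this retraction also satisfies the conclusions, in the uniform norm, of Filippov's theorem [11] and of the Filippov–Ważewski relaxation theorem. Both theorems therefore hold with causal Lipschitz dependence on the given arc.

The closest earlier results give continuous dependence. Following Antosiewicz and Cellina [2], continuous selections and representations of solution sets were obtained in [8, 9, 10], and a continuous relaxation theorem in [13]. Bressan, Cellina and Fryszkowski [6] proved that the solution set is an absolute retract. Bressan [5] and Bressan and Crasta [7] constructed discontinuous selections of $F$ with continuous flows. Several of these results give continuity of the velocities in $L^1$. We make no such claim, and Section 5 shows that Lipschitz dependence in that norm is impossible in general.

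The proof is an iteration in the spirit of convex integration [14] and of [7]. At each stage a velocity in $\operatorname{co}F$ is replaced by a rapid alternation of other velocities with almost the same mean. The difficulty is that each of the infinitely many stages may add a fixed amount to the Lipschitz constant. We divide the effect of a change of input into two parts.

The first part comes from the weights used in the alternation. These are sampled and then held constant, so this part cancels on integration. The second part comes from the motion of $F(t,x)$. Each new contribution to it is orthogonal to a subspace along which $\operatorname{co}F$ is thick. These subspaces are nearly increasing from stage to stage, so the total is bounded in terms of $n$.

Section 2 fixes notation. Section 3 states the main result and reduces it to a selection theorem, which is proved in Section 4. Section 5 gives examples. Section 6 treats hereditary inclusions and state constraints.

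## 2 Preliminaries

We write $\rho$ for the Hausdorff distance, $\operatorname{co}$ for the convex hull, and $|A|=\sup\{|a|:a\in A\}$. The space of absolutely continuous arcs $[0,1]\to\mathbb R^n$ is denoted by $W$. For continuous and absolutely continuous functions, respectively, put
$$\|x\|_t=\max_{s\le t}|x(s)|,\qquad [x]_t=|x(0)|+\int_0^t|\dot x|\,ds.$$
The norm of $W$ is $[\,\cdot\,]_1$.

### 2.1 Multifunctions and Parametrizations

We use two standard facts about nonempty compact convex sets $K\subset\mathbb R^n$; see [3, Section 9.4] and [16]. First, the Steiner point $\operatorname{st}K$ lies in the relative interior of $K$, and
$$|\operatorname{st}K-\operatorname{st}K'|\le n\rho(K,K').$$
Second, the point $P(K,u)=\operatorname{st}\big(K\cap \bar B(u,2\operatorname{dist}(u,K))\big)$ of $K$ satisfies
$$|P(K,u)-u|\le2\operatorname{dist}(u,K),\qquad |P(K,u)-P(K',u')|\le5n\big(\rho(K,K')+|u-u'|\big).\tag{3}$$
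Throughout the paper,
$$G=\operatorname{co}F,\qquad f(t,x,u)=P(G(t,x),u).$$

### 2.2 Differential Inclusions

Let $S_F\subset W$ be the set of solutions of (1), with arbitrary initial point. The elements of $S_G$ are the *relaxed solutions*. The *defects* of $y\in W$ are
$$e(y,t)=\int_0^t\operatorname{dist}\big(\dot y(s),F(s,y(s))\big)ds,\qquad \bar e(y,t)=\int_0^t\operatorname{dist}\big(\dot y(s),G(s,y(s))\big)ds.$$

### 2.3 Nearly Increasing Projections

**Lemma 2.1.** *Let $\pi_1,\dots,\pi_N$ be orthogonal projections of $\mathbb R^n$ with $\sum_i\|(I-\pi_{i+1})\pi_i\|<1$. Let $b_i\in\ker\pi_i$, $|b_i|\le B$, and $r_i=\pi_ir_{i-1}+b_i$. Then $|r_N|\le|r_0|+(n+2)B$.*

**Proof.** The map $\pi_{i+1}$ is injective on the range of $\pi_i$. Hence the ranks are nondecreasing, and they increase at most $n$ times. When two consecutive ranks agree,
$$\|\pi_{i+1}(I-\pi_i)\|=\|(I-\pi_{i+1})\pi_i\|,$$
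since both numbers are the sine of the largest principal angle between the ranges. It follows that $\sum_i|\pi_{i+1}b_i|\le(n+1)B$. Now sum the inequalities $|\pi_{i+1}r_i|\le|\pi_ir_{i-1}|+|\pi_{i+1}b_i|$ and add $|b_N|$. $\square$

## 3 Main Results

Let $F$ be defined on $[0,1]\times\mathbb R^n$, with nonempty compact values in $\mathbb R^n$. We assume:

**(H1)** $F(\cdot,x)$ is measurable for each $x$;

**(H2)** $\rho(F(t,x),F(t,x'))\le k(t)|x-x'|$, with $k$ integrable;

**(H3)** $|F(t,x)|\le m(t)$, with $m$ integrable.

**Definition 3.1.** A *causal Lipschitz parametrization* of (1) is a map $\Phi$ of $\mathbb R^n\times L^1([0,1],\mathbb R^n)$ onto $S_F$ that satisfies $\Phi(\xi,u)(0)=\xi$ and (2).

**Theorem 3.1.** *Assume (H1)–(H3). There is a constant $C$, depending only on $n$ and $\int_0^1k$, with the following property. For every $\varepsilon>0$ there is a map $R:W\to S_F$ such that, for all $y,z\in W$ and $t\in[0,1]$,*

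1. $(Ry)(0)=y(0)$;
2. $\|Ry-Rz\|_t\le C\,[y-z]_t$;
3. $\|Ry-y\|_t\le C\,\bar e(y,t)+\varepsilon\min\{1,e(y,t)\}$.

*In particular, $Ry=y$ for $y\in S_F$, and $\|Ry-y\|_1\le\varepsilon$ for $y\in S_G$.*

We record two consequences before the proof.

**Corollary 3.1.1.** *Every inclusion satisfying (H1)–(H3) has a causal Lipschitz parametrization.*

**Proof.** Put $\Phi(\xi,u)=R\big(\xi+\int_0^{\cdot}u\big)$. Each $x\in S_F$ equals $\Phi(x(0),\dot x)$. $\square$

**Corollary 3.1.2.** *Assume (H1)–(H3). Let $p\mapsto y_p\in S_G$ be an $L$-Lipschitz map from an arbitrary metric space into $W$. For every $\varepsilon>0$ there is a map $p\mapsto x_p\in S_F$ that is $CL$-Lipschitz for the uniform norm, with $x_p(0)=y_p(0)$ and $\|x_p-y_p\|_1\le\varepsilon$. Moreover, $x_p=y_p$ whenever $y_p\in S_F$.*

**Proof.** Put $x_p=Ry_p$. $\square$

**Remark.** Corollary 3.1.2 applies to the simplices of relaxed controls in the definition of abundance in [18]. The approximating families of trajectories can therefore be taken with one Lipschitz constant, whatever the accuracy.

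We now prepare the proof of Theorem 3.1. Its statement and the number $\int k$ are invariant under the change of time whose derivative is proportional to $1+k(t)+m(t)$. So we may assume that, for some constant $m\ge1$,
$$|F(t,x)|\le m,\qquad k(t)\le m.\tag{4}$$

Let $\Lambda$ be the convex set of triples $\lambda=(x,u,d)$ in which $x$ is an $m$-Lipschitz arc, $u$ is measurable with $|u|\le m$, and $d:[0,1]\to[0,1]$ is nondecreasing and $1$-Lipschitz. The function $d$ is a tolerance. For two triples $\lambda,\lambda'$ put
$$D(t)=\|x-x'\|_t+\int_0^t|u-u'|\,ds+[d-d']_t,$$
$$\mathcal I(t)=\int_0^t\big(k(s)\|x-x'\|_s+|u-u'|\big)ds.$$

**Theorem 3.2.** *Assume (H1), (H2) and (4), and let $0<\varepsilon\le1$. There is a map $V:\Lambda\to L^1$ such that, for all $\lambda,\lambda'$ and $t$,*

(i) *$V(\lambda)(s)\in G(s,x(s))$ a.e., and $V(\lambda)(s)\in F(s,x(s))$ a.e. on $\{d>0\}$;*

(ii) $\displaystyle\Big|\int_0^t\big(V(\lambda)(s)-f(s,x(s),u(s))\big)ds\Big|\le\varepsilon\, d(t)$;

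(iii) $\displaystyle\Big|\int_0^t\big(V(\lambda)-V(\lambda')\big)ds\Big|\le C_n\,\mathcal I(t)+\varepsilon D(t)$, *where $C_n=n(n+27)$.*

With $d\equiv1$ and $u$ fixed, this is a Lipschitz counterpart, for primitives, of the selection theorem in [2].

**Proof of Theorem 3.1.** Here $C$ denotes constants depending only on $n$ and $\int k$. Given $y\in W$, let $\bar y$ solve
$$\dot{\bar y}=f(t,\bar y,\dot y),\qquad \bar y(0)=y(0).$$
Then $\bar y\in S_G$. By (3) and Gronwall's inequality,
$$[\bar y-\bar z]_t\le C[y-z]_t,\qquad[\bar y-y]_t\le C\bar e(y,t),\qquad e(\bar y,t)\le Ce(y,t).\tag{5}$$

Put $u=\dot{\bar y}$ and $d=e(\bar y,\cdot)/(2m)$. Take $V$ from Theorem 3.2, with $\varepsilon\le1/4$, and consider the equation
$$x(t)=y(0)+\int_0^tV(x,u,d)\,ds.$$
By (i), the right side maps the $m$-Lipschitz arcs into themselves. By (iii), it is a contraction for the norm $\sup_t\exp(-4C_n\int_0^tk)\|x\|_t$. Let $Ry$ be its fixed point $x$. Property 1 is clear.

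If $(u',d')$ corresponds to $z$, then (5) and (H2) give
$$\int_0^t|u-u'|\,ds+[d-d']_t\le C[y-z]_t.$$
Apply (iii) to the two fixed points, absorb the term $\varepsilon\|x-x'\|_t$, and use Gronwall's inequality. This proves property 2.

Since $f(t,\bar y,u)=u$, (ii) and Gronwall's inequality give
$$\|x-\bar y\|_t\le C\varepsilon\, d(t)\le C\varepsilon\min\{1,e(y,t)\}.$$
Together with (5), this proves property 3 after $\varepsilon$ is decreased by a constant factor. It also shows that $x=\bar y$ on the initial interval $\{d=0\}$, where $\bar y$ satisfies (1). On $\{d>0\}$ the arc $x$ satisfies (1) by (i). Thus $x\in S_F$. $\square$

## 4 Existence of Lipschitz Selection Operators

This section proves Theorem 3.2. We begin with a geometric lemma in which time plays no part.

For $0<\gamma<1$, let $Q_\gamma$ be the set of pairs $q=(A,v)$ such that $A$ is nonempty and compact, $|A|\le m$, and
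$$v\in(1-\gamma)\operatorname{co}A+\gamma\operatorname{st}(\operatorname{co}A).$$
This set is compact for the metric $|q-q'|=\rho(A,A')+|v-v'|$. For each of its elements, $v$ lies in the relative interior of $\operatorname{co}A$.

**Lemma 4.1.** *Given $\gamma$ and $\eta>0$, there are numbers $\alpha,N>0$ and finite families, indexed by $a$, of open sets $O_a\subset Q_\gamma$, orthogonal projections $\pi_a$, vectors $w_a$ with $|w_a|\le m$, and Lipschitz maps $\psi_a^\pm:O_a\to\mathbb R^n$ and $\chi_a:Q_\gamma\to[0,1]$, with the following properties.*

(a) *For $q,q'\in O_a$ we have $\psi_a^\pm(q)\in\operatorname{co}A$, $\ \pi_a\psi_a^\pm(q)=\pi_av\pm w_a$, and*
$$|(I-\pi_a)(\psi_a^\pm(q)-\psi_a^\pm(q'))|\le n\rho(A,A')+\eta|q-q'|.$$

(b) *For $q\in O_a$, the set $(I-\pi_a)\operatorname{co}A$ has diameter at most $\eta$. Every unit vector in the range of $\pi_a$ is within $\eta$ of $N(\operatorname{co}A-\operatorname{co}A)$.*

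(c) *For all $q\in Q_\gamma$,*
$$\sum_a\chi_a(q)\le\frac12,\qquad\sum_a\chi_a(q)|w_a|\ge\frac{\operatorname{dist}(v,A)}{4(n+1)^2}-\eta.$$

(d) *Let $q,q',q''$ be within $\alpha$ of one another. If $\chi_a(q')+\chi_a(q'')>0$, then $q\in O_a$. With the sum taken over these $a$,*
$$\sum_a|\mu_a(q)|\,|\chi_a(q')-\chi_a(q'')|\le\eta|q'-q''|,\qquad\text{where }\ \mu_a=\tfrac12(\psi_a^++\psi_a^-)-v.$$

**Proof.** *Local construction.* Fix $q_0=(A_0,v_0)$. Let $\pi$ be the orthogonal projection onto the subspace parallel to the affine hull of $A_0$. By Carathéodory's theorem, $v_0$ is a convex combination of points of $A_0$ in which some point $y_0$ has weight at least $1/(n+1)$. Put $w=(y_0-v_0)/(2n+2)$. Then $v_0\pm2w\in\operatorname{co}A_0$, so $v_0\pm w$ are relative interior points.

Choose $b>0$ such that $\pi\operatorname{co}A_0$ contains the closed balls of radius $3b$ about $\pi v_0\pm w$ in the range of $\pi$. Let $O$ be the open ball of radius $r\le b$ about $q_0$. For $q\in O$, a comparison of support functions shows that $\pi\operatorname{co}A$ contains the closed balls of radius $b$ about $\pi v\pm w$. Also $(I-\pi)\operatorname{co}A$ has diameter at most $2r$. Define
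$$S^\pm(q)=\{(I-\pi)y:\ y\in\operatorname{co}A,\ \pi y=\pi v\pm w\},\qquad\psi^\pm(q)=\pi v\pm w+\operatorname{st}S^\pm(q).$$

Take $y\in\operatorname{co}A$ with $\pi y=\pi v\pm w$, and $y'\in\operatorname{co}A'$ with $|y-y'|\le\rho(A,A')$. The vector $p=\pi v'\pm w-\pi y'$ has length at most $|q-q'|$. If $p\neq0$, choose $z\in\operatorname{co}A'$ with $\pi z=\pi v'\pm w+bp/|p|$. Then $(by'+|p|z)/(b+|p|)$ lies in $\operatorname{co}A'$ and projects to $\pi v'\pm w$. Consequently
$$\rho(S^\pm(q),S^\pm(q'))\le\rho(A,A')+\frac{2r}{b}|q-q'|.$$
This gives (a) for small $r$.

Each unit vector in the range of $\pi$ equals $\pi(y_1-y_2)/b$ for some $y_1,y_2\in\operatorname{co}A$, and is within $2r/b$ of $(y_1-y_2)/b$. This gives (b) for small $r$ and any $N\ge1/b$. We also take $r\le\eta$, so that
$$|w|\ge\frac{\operatorname{dist}(v,A)}{2n+2}-\eta\quad\text{on }O.\tag{6}$$
Finally, if $q\in O$ and $\dim\operatorname{co}A=\operatorname{rank}\pi$, then $\pi$ is injective on the affine hull of $A$. Hence $\mu(q)=0$ at such points.

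*Patching.* For $i=0,\dots,n$ in turn, we construct an open set $U_i$. Let $Z_i$ consist of the points outside $U_0\cup\dots\cup U_{i-1}$ with $\dim\operatorname{co}A\le i$. We shall have $U_i\supset Z_i$. Thus $Z_i$ is compact, and the dimension is exactly $i$ at all its points. If $Z_i$ is empty, let $U_i$ be empty.

Otherwise, choose finitely many of the balls above, $O_a$, centred in $Z_i$, such that the concentric balls of a quarter of the radius cover $Z_i$. Choose Lipschitz functions $\theta_a\ge0$, supported in the balls of half the radius, with $\sum\theta_a\le1$ and with equality near $Z_i$. For small $\kappa>0$ put
$$g(s)=\min\{1,\kappa\log^+(\kappa/s)\},\qquad \chi_a(q)=\frac{\theta_a(q)\,g(\operatorname{dist}(q,Z_i))}{2n+2}.$$
Here $g=1$ on $[0,s_0]$ with $s_0=\kappa \exp(-1/\kappa)$, $g=0$ on $[\kappa,\infty)$, and $s|g'(s)|\le\kappa$. Let $U_i$ be an open neighbourhood of $Z_i$ on which these $\chi_a$ sum to $1/(2n+2)$.

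Require $\alpha\le s_0/2$. Let $q,q',q''$ and $a$ be as in (d), and let $s,s',s''$ be the distances of the three points from $Z_i$. Then $s\le2\kappa$. For small $\kappa$, both $q$ and a nearest point of $Z_i$ lie in $O_a$. Since $\mu_a$ vanishes at the latter, $|\mu_a(q)|\le s\operatorname{Lip}\mu_a$.

If $g(s')\ne g(s'')$, then $\min(s',s'')\ge s_0/2$, and so $s\le2\min(s',s'')$. In all cases, therefore,
$$|\mu_a(q)|\,|\chi_a(q')-\chi_a(q'')|\le2\kappa\,(1+\operatorname{Lip}\theta_a)\operatorname{Lip}\mu_a\,|q'-q''|.$$
Choose $\kappa$ so small that these coefficients sum to at most $\eta/(n+1)$, and pass to the next $i$.

Taking all $i$ together gives (d). The sets $U_i$ cover $Q_\gamma$, so (6) gives (c). $\square$

**Proof of Theorem 3.2.** A prime on a function of $(t,\lambda)$ means evaluation at $\lambda'$, and $\Delta h=h'-h$. We abbreviate $G(t,x(t))$ to $G$. Put
$$\omega(t,\lambda)=\frac{d(t)}{1+|x(0)|}.$$
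This function is nondecreasing and $1$-Lipschitz in $t$, and $[\Delta\omega]_t\le D(t)$. Where $\omega\ge\delta>0$, the arc $x$ belongs to a compact set of arcs depending only on $\delta$.

We shall construct functions $v_j(t,\lambda)\in G$, measurable in $t$, and decompositions
$$\Delta v_j(t)=E_j(t)+r_j(t).$$
The decomposition is needed only when $D(t)$ is below a positive threshold depending on $j$. The term $E_j$ will have a small primitive, and $r_j$ will satisfy a pointwise bound independent of $j$.

Write $q_j=(F(t,x(t)),v_j)$. We maintain the following properties. For every $\delta>0$ there are $\gamma,M>0$ such that, when all the arguments concerned lie in $\{\omega\ge\delta\}$:

- **(R1)** $q_j(t,\lambda)\in Q_\gamma$.
- **(R2)** $|q_j(t,\lambda)-q_j(t,\lambda')|\le MD(t)$.
- **(R3)** For every $\theta>0$ there is a finite measurable partition of $[0,1]$, independent of $\lambda$, on each piece of which $q_j(\cdot,\lambda)$ oscillates by at most $\theta$.
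- **(R4)** $E_j(t)\in MD(t)\,(G-G)$.

*Step 1. Averaging the control.* Take smooth functions $\beta_l\ge0$, $l\ge0$, that vanish outside $[2^{-l-1},2^{-l+1}]$ and sum to $1$ on $(0,1]$. Extend $u$ by zero to negative times. For numbers $0<h_l\le2^{-l-2}$ put
$$f_*=f(t,x(t),u(t)),\qquad f_l=\frac{1-h_l}{h_l}\int_{t-h_l}^tf(t,x(t),u(s))\,ds+h_l\operatorname{st}G,$$
$$v_0=f_*+\sum_l\beta_l(\omega)(f_l-f_*).$$
Then $v_0\in G$, and $\Delta v_0=E_0+r_0$ with
$$E_0=\sum_l\big(\beta_l(\omega')-\beta_l(\omega)\big)(f_l-f_*),\qquad r_0=\Big(1-\sum_l\beta_l(\omega')\Big)\Delta f_*+\sum_l\beta_l(\omega')\Delta f_l.$$

Let $a_l$ be the supremum of $|\int_0^t(f_l-f_*)|$ over all $t$ and all $\lambda$ with $|x(0)|\le2^{l+2}$. A translation of the time variable and (3) give
$$a_l\le4mh_l+5n\sup_{x}\ \sup_{h\le h_l}\int_0^{1-h}\rho\big(F(s+h,x(s+h)),F(s,x(s))\big)ds.$$
For each $x$, the integral tends to zero with $h$, by continuity of translation in $L^1$. The convergence is uniform on compact sets of arcs, by (H2). So $a_l$ can be made as small as we wish.

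For an absolutely continuous scalar function $b$ and $|x(0)|\le2^{l+2}$, integration by parts gives $|\int_0^tb\,(f_l-f_*)|\le2a_l[b]_t$. There are constants $K_l$, independent of $h_l$, such that
$$[\beta_l(\omega)]_t\le K_l\,\omega(t),\qquad[\beta_l(\omega')-\beta_l(\omega)]_t\le K_lD(t).$$
If $D(t)\le1$, these two functions vanish on $[0,t]$ unless $|x(0)|\le2^{l+2}$. Choose the $h_l$ so that $\sum 2K_la_l\le\varepsilon/4$. Then
$$\Big|\int_0^t(v_0-f_*)\Big|\le\frac\varepsilon4\,\omega(t),\qquad\Big|\int_0^tE_0\Big|\le\frac\varepsilon4D(t)\quad\text{if }D(t)\le1.\tag{7}$$

If $\beta_l(\omega'(t))\ne0$ and $s\in[t-h_l,t]$, $s\ge0$, then $2^{-l-2}\le\omega'(s)\le2^{-l+1}$. Thus a given value $\Delta u(s)$ enters the averages in $r_0$ for at most four indices $l$. By (3) and Fubini's theorem,
$$\int_0^t|r_0|\le25n\,\mathcal I(t).\tag{8}$$

On $\{\omega\ge\delta\}$, the function $v_0$ is a convex combination of a fixed finite set of the $f_l$. This gives (R1) and (R2). It also gives (R4), because the coefficients in $E_0$ then sum to zero.

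For (R3), take a finite net in the relevant compact set of arcs. For each arc of the net, $t\mapsto F(t,x(t))$ is a measurable map into a compact metric space. By (H2) and (4), one finite partition therefore makes the oscillation of $F(t,x(t))$ small for all these arcs. If its pieces also have small diameter, the formula for $f_l$ shows that the oscillation of $v_0$ is small too.

*Step 2. The passage from $v_j$ to $v_{j+1}$.* Put $\delta=2^{-j}$ and $\varepsilon_j=2^{-j-3}\varepsilon$. Let $\gamma,M$ be the constants for $v_j$ and this $\delta$. Choose $\eta_j>0$ with
$$\eta_j(3M+1/\delta)\le\varepsilon_j,\qquad N_i\eta_j\le\eta_i\quad(i<j),\tag{9}$$
where $N_i$ is the number $N$ supplied by Lemma 4.1 at stage $i$. Apply Lemma 4.1 with $\gamma$ and $\eta_j$.

Let $0<\theta\le\min\{\eta_j/m,\alpha/4\}$; it will be decreased once more below. By (R3), divide $[0,1]$ into finitely many measurable *cells* of diameter at most $\theta$, on each of which $q_0,\dots,q_j$ oscillate by at most $\theta$ within $\{\omega\ge\delta\}$. After discarding a set of measure at most $\theta$, we may assume that every cell has a least element.

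Divide each cell $J$ into $2n$ sets $J_i^\pm$, $1\le i\le n$, of equal measure. On $J_i^\pm$ put $\sigma_a=\pm\operatorname{sgn}w_{a,i}$, where $w_{a,i}$ is the $i$-th coordinate of $w_a$ and $\operatorname{sgn}0=1$. Each $\sigma_a$ has mean zero on every cell.

Let $\zeta$ be $0$ on $[0,2\delta]$, $1$ on $[3\delta,\infty)$, and affine in between. For $t$ in a cell with least element $\tau$, define
$$c_a(t,\lambda)=\zeta(\omega(\tau,\lambda))\,\chi_a(q_j(\tau,\lambda)).$$
This is understood to be zero when the first factor vanishes. Put $c_a=0$ on the discarded set, and let
$$v_{j+1}=v_j+\sum_ac_a(\psi_a-v_j),\qquad\text{where }\ \psi_a=\psi_a^{\sigma_a(t)}(q_j(t,\lambda)).\tag{10}$$
If $c_a>0$, then $\omega>2\delta$ on the whole cell, and $q_j(t,\lambda)\in O_a$ by (d). Thus $v_{j+1}$ is well defined and belongs to $G$.

Now suppose that $D(t)$ is below $\min\{\delta,\alpha/(4M)\}$ and the earlier thresholds. Only indices with $c_a+c_a'>0$ will matter. For such an index, $\omega\ge\delta$ at the four arguments $(\tau,\lambda)$, $(\tau,\lambda')$, $(t,\lambda)$, $(t,\lambda')$. The four values of $q_j$ are within $\alpha$ of one another, so all lie in $O_a$. From (10),
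$$\Delta v_{j+1}=\Big(1-\sum_a c_a'\Big)\Delta v_j+\sum_ac_a'\,\Delta\psi_a+\sum_a\Delta c_a\,(\sigma_a\nu_a+\mu_a).\tag{11}$$
Here $\nu_a=\frac12(\psi_a^+-\psi_a^-)$ and $\mu_a$ are evaluated at $q_j(t,\lambda)$. Define
$$E_{j+1}=E_j+\sum_a\Delta c_a\,\sigma_a\nu_a,\qquad r_{j+1}=\Delta v_{j+1}-E_{j+1}.$$

The function $\Delta c_a$ is constant on each cell, and $|\Delta c_a|\le KD(t)$ with $K$ independent of $\theta$. The oscillation of $\nu_a$ on a cell is at most $\theta\operatorname{Lip}\nu_a$, and $\sigma_a$ has mean zero there. A cell that is not contained in $[0,t]$ meets it only inside $[t-\theta,t]$. So the primitive of $E_{j+1}-E_j$ is bounded by $\theta D(t)$ times a constant independent of $\theta$. Fix $\theta$ so small that
$$\Big|\int_0^t(E_{j+1}-E_j)\Big|\le\varepsilon_jD(t).\tag{12}$$

The four properties persist. For (R1), the weight of $v_j$ in (10) is at least $1/2$, so it suffices to halve $\gamma$. Property (R2) follows from (11) when $D(t)$ is small, and from boundedness otherwise. For (R3), refine the partition by the sets $J_i^\pm$, on which $c_a$ and $\sigma_a$ are constant. Property (R4) holds because $2\nu_a\in G-G$.

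*Step 3. A bound independent of $j$.* Put $B=nk(t)\|x-x'\|_t$. By (a),
$$\Delta\psi_a=E_j+\pi_ar_j-(I-\pi_a)E_j+(I-\pi_a)\Delta\psi_a.$$
By (R4) and (b), $|(I-\pi_a)E_j|\le\eta_jMD(t)$. By (a) and (R2), $(I-\pi_a)\Delta\psi_a$ is within $\eta_jMD(t)$ of a vector $b_a\in\ker\pi_a$ with $|b_a|\le B$.

Next, (a) and (b) give $|\mu_a|\le\eta_j$. Apply (d) to $q_j(t,\lambda)$, $q_j(\tau,\lambda)$ and $q_j(\tau,\lambda')$. Since $\zeta$ is $1/\delta$-Lipschitz, we get
$$\sum_a|\Delta c_a|\,|\mu_a|\le\eta_j(M+1/\delta)D(t).$$
Substituting in (11) and using (9), we obtain
$$|r_{j+1}-T_jr_j|\le\varepsilon_jD(t),\qquad T_jr=\Big(1-\sum_ac_a'\Big)r+\sum_ac_a'(\pi_ar+b_a).$$

Fix $t,\lambda,\lambda'$. Each $T_i$ is affine and nonexpansive, so $r_j$ is within $\varepsilon D(t)/4$ of $T_{j-1}\cdots T_0r_0$. This composition is a convex combination of compositions of maps $r\mapsto\pi r+b$, taken from strictly increasing stages and having positive weights $c_a'$.

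Suppose that $\pi$ occurs at stage $i$ and $\tilde\pi$ at a later stage $l$. Property (b) applies to both with the same set $A=F(t,x'(t))$. Every unit vector in the range of $\pi$ is within $\eta_i$ of $N_i(\operatorname{co}A-\operatorname{co}A)$, and $I-\tilde\pi$ maps that set into the ball of radius $N_i\eta_l$. Hence, by (9),
$$\|(I-\tilde\pi)\pi\|\le2\eta_i.$$
Since $\sum2\eta_i<1$, Lemma 2.1 applies to every one of the compositions. Therefore
$$|r_j|\le|r_0|+(n+2)B+\frac\varepsilon4D(t).$$

Combining this with (7), (8) and (12) gives
$$\Big|\int_0^t\Delta v_j\Big|\le C_n\,\mathcal I(t)+\varepsilon D(t)\tag{13}$$
whenever $D(t)$ is below the threshold of stage $j$. The right side is a seminorm of $\lambda'-\lambda$, and $\Lambda$ is convex. Subdividing the segment from $\lambda$ to $\lambda'$ proves (13) for all pairs.

*Step 4. Convergence.* Fix $\lambda$. Write $g_j=v_{j+1}-v_j$ and $Y_j=\sum_ac_a\sigma_aw_a$. By (a) and (b), $|g_j-Y_j|\le\eta_j$. Also $|Y_j|\le m$, and $Y_j$ has mean zero on every cell. Since $g_j$ vanishes on $[0,t]$ unless $\omega(t)>2^{1-j}$, (9) gives
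$$\Big|\int_0^tg_j\Big|\le\varepsilon_j\,\omega(t);\tag{14}$$
indeed, the left side is at most $\eta_j+m\theta\le2\eta_j$.

On each cell where $Y_j\neq0$, the functions $v_0,\dots,v_j$ oscillate by at most $\theta$. Thus, in $L^2$,
$$|\langle v_i,g_j\rangle|\le m(\eta_j+\theta)\le m2^{-j}\qquad(i\le j).$$
Expanding $\|v_j+g_j\|_{L^2}^2$ and using $|v_j|\le m$, we find that $\sum\|g_j\|_{L^2}^2<\infty$. Moreover $|\langle g_i,g_j\rangle|\le m2^{1-j}$ for $i<j$. It follows that $v_j$ converges in $L^2$. Call its limit $V(\lambda)$.

The limit takes values in $G$. Property (ii) follows from (7) and (14), and (iii) follows from (13).

It remains to show that the limit lies in $F$ where $d>0$. On $J_i^\pm$, the $i$-th coordinate of $Y_j$ is $\pm\sum_ac_a|w_{a,i}|$. So the mean of $|Y_j|$ over a cell is at least $n^{-1}\sum_ac_a|w_a|$. If the cell meets $\{\omega\ge2^{2-j}\}$, then $\zeta(\omega(\tau))=1$. Property (c) now gives
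$$\int_{\{\omega\ge2^{2-j}\}}\operatorname{dist}\big(v_j,F(t,x(t))\big)\,dt\le K\big(\|g_j\|_{L^1}+\eta_j\big),$$
with $K$ independent of $j$. The right side tends to zero, which proves (i). $\square$

## 5 Examples and Comments

The first example is classical. It shows that memory is needed.

**Example 5.1.** Identify $\mathbb R^2$ with $\mathbb C$, and let $F(re^{i\phi})=\{\pm\min(r,1)e^{i\phi/2}\}$. This multifunction is bounded and Lipschitz. It has no continuous selection on any circle about the origin, hence no parametrization continuous in $x$. Corollary 3.1.1 still applies.

We turn to the two norms in property 2 of Theorem 3.1. The uniform norm cannot be used on the right. If it could, $S_F$ would be uniformly closed in $W$, which fails for $F=\{-1,1\}$. The next two examples concern the left side.

**Example 5.2.** In $\mathbb R^3$, let
$$F(x)=\{(0,1,0),\ (0,-1,0),\ (0,0,\min(|x_1|,1))\}.$$
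For $0\le a\le1$, the constant arc $y_a=(a,0,0)$ is a relaxed solution with $e(y_a,1)=a$, and $y_0\in S_F$.

Suppose that $R$ has properties 1 and 3 with $\varepsilon\le1/2$, and let $a>0$. The third coordinate of $Ry_a$ ends at height at most $a/2$. So $Ry_a$ uses the first two velocities for at least half of the time. Hence $Ry_a$ does not tend to $Ry_0=0$ in $W$. Property 3 thus excludes even continuity of $R$ into $W$.

Giving up property 3 does not make Lipschitz dependence in $W$ possible. The following construction combines iterated two-valued functions, as in Wermer [17], with Nash's device of orthogonal perturbations (see [14]). We use compactness, lower semicontinuity and slicing for functions of bounded variation [1, Chapter 3]. Matrices carry the Euclidean norm.

**Example 5.3.** *There is a bounded autonomous Lipschitz inclusion in $\mathbb R^6$ for which no choice of one solution from each initial point is Lipschitz into $W$.*

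Slit the unit square $S$ from its centre to a corner. Let $w$ be a continuous piecewise affine map of the slit square into $\mathbb R^2$, with derivative of norm at most $1$. Choose it to take opposite values on the two sides of the slit, and to vanish exactly at the centre and on $\partial S$. For instance, interpolate small multiples of $e^{i\pi j/4}$, $0\le j\le4$, placed at the successive corners of a smaller concentric square.

Let $A$ be a $4\times2$ matrix, $J:\mathbb R^2\to\mathbb R^4$ a linear isometry, and $a>0$. A $BV$ selection $v$ of $\{A\xi\pm aJw(\xi)\}$ must jump on almost every concentric square loop. By slicing, the singular part of its derivative has mass at least $2ca$, where $c>0$ depends only on $w$.

Fix $N$ and put $a=N^{-1/2}$. We claim that, if $0\le l\le N$ and $|A|^2\le1-l/N$, there is a finite-valued $1$-Lipschitz multifunction $\Psi_{l,A}$ on $S$ such that

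- $\Psi_{l,A}(\xi)=\{A\xi\}$ on $\partial S$;
- every a.e. selection of $\Psi_{l,A}$ has total variation at least $cal$ in the interior of $S$.

For $l=0$, take $\{A\xi\}$. For the inductive step, choose $J$ with range orthogonal to that of $A$. The finitely many derivatives $A_1$ of the two sheets $A\xi\pm aJw$ satisfy $|A_1|^2\le1-(l-1)/N$. Take a square grid of mesh $h$. On each grid square interior to a triangle of affinity, replace each sheet by the scaled and translated copy of $\Psi_{l-1,A_1}$ with the same boundary values. The result is $1$-Lipschitz.

Let $v_h$ be selections of these multifunctions with bounded total variations, for a sequence $h\to0$. Along a subsequence, $v_h$ converges in $L^1$ to a selection $v$ of the two-valued map, and $|Dv_h|$ converges weakly to a measure $\mu\ge|Dv|$.

On a compact subset of the interior of a triangle, each grid square carries variation at least $(ca(l-1)-o(1))h^2$, uniformly. To see this, rescale the square to unit size. The distance between the two copies then tends to infinity. By $BV$ compactness, a sequence of selections of bounded variation has a subsequence that converges, after translation, to a selection of just one copy. Lower semicontinuity and the inductive hypothesis give the bound.

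Thus $\mu$ dominates $ca(l-1)$ times Lebesgue measure. It also dominates the singular part of $|Dv|$. Its mass is therefore at least $ca(l+1)$. So a sufficiently small $h$ gives the required $\Psi_{l,A}$, and the claim follows.

Place scaled copies of $\Psi_{N_j,0}$, constructed with $N=N_j$, on disjoint squares $S_j\subset S$, where $\sqrt{N_j}\operatorname{area}S_j\to\infty$. Use the value $\{0\}$ elsewhere. This gives a bounded $1$-Lipschitz multifunction $\Psi$ on $\mathbb R^2$ with no a.e. selection in $BV(S)$.

Put $F(\xi,z)=\{0\}\times\Psi(\xi)$. Suppose that solutions $(\xi,z_\xi)$ starting at $(\xi,0)$ depend on $\xi$ in a Lipschitz manner in $W$. Take a jointly measurable version of $\dot z_\xi(t)$. Fatou's lemma, applied to its difference quotients in $\xi$, shows that $\xi\mapsto\dot z_\xi(t)$ belongs to $BV(S)$ for almost every $t$. This contradicts the choice of $\Psi$.

## 6 Extensions

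Sections 3 and 4 use only three facts about the sets $F(t,x(t))$. They are measurable in $t$, they are bounded by $m(t)$, and they move by at most $k(t)\|x-x'\|_t$ when the arc changes. The same proof therefore gives the following result, which covers inclusions with delay.

**Theorem 6.1.** *Let $F(t,x)$ be a nonempty compact subset of $\mathbb R^n$ for each $t\in[0,1]$ and each continuous arc $x$. Suppose that $F(\cdot,x)$ is measurable and that*
$$\rho(F(t,x),F(t,x'))\le k(t)\|x-x'\|_t,\qquad|F(t,x)|\le m(t),$$
*with $k,m$ integrable. Then Theorem 3.1 holds for $\dot x(t)\in F(t,x)$, with the defects defined accordingly.*

We now return to (1) and impose the constraint $g(x(t))\le0$. Constrained versions of the Filippov and relaxation theorems appear in [12], and nonanticipative constructions of nearby feasible trajectories in [4]. Our aim is again a single Lipschitz retraction. Let $H(t,x,p)=\max\{\langle p,v\rangle:v\in F(t,x)\}$.

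**Theorem 6.2.** *Assume (H1)–(H3) with $m$ constant. Let $g:\mathbb R^n\to\mathbb R$ have a bounded Lipschitz gradient, and suppose that, for some $\alpha>0$,*
$$H(t,x,-\nabla g(x))\ge\alpha\quad\text{whenever }|g(x)|\le\alpha.$$
*For every $\varepsilon>0$ there is a retraction $R_g$ of $\{y\in W:g(y(0))\le0\}$ onto $\{x\in S_F:g(x(t))\le0\text{ for all }t\}$ that has properties 1 and 2 of Theorem 3.1 and satisfies*
$$\|R_gy-y\|_t\le C\Big(\bar e(y,t)+\max_{s\le t}g^+(y(s))\Big)+\varepsilon\min\{1,e(y,t)\}.$$
*Here $C$ depends on $n$, $\int k$, $m$, $\alpha$ and $g$, but not on $\varepsilon$.*

**Proof.** By (5) we may replace $y$ by $\bar y$, and so assume that $y\in S_G$. Write $e=e(y,\cdot)$. We first push $y$ far enough inside the constraint to leave room for the retraction $R$.

Let $\varrho$ be a smooth probability density supported in the ball of radius $\alpha/(4m)$, and put
$$w(t,x)=\int\nabla_pH(t,x,p-\nabla g(x))\,\varrho(p)\,dp.$$
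Then $w(t,x)\in G(t,x)$, and $\langle\nabla g,w\rangle\le-\alpha/2$ where $|g|\le\alpha$. Integration by parts shows that $w$ is $C(1+k(t))$-Lipschitz in $x$.

Let $0<\kappa\le1/2$ be small; the constants $C$ below do not depend on it. For a continuous arc $z$, put $\phi=f(t,z,\dot y)$ and
$$\psi(t)=g(y(0))+\int_0^t\langle\nabla g(z),\phi\rangle\,ds+\kappa e(t),\qquad L(t)=\frac1{1-\kappa}\max_{s\le t}\psi^+(s).$$
Then $L(0)=0$ and $0\le\dot L\le C$. Consider the equation
$$\dot z=\phi+\dot L\,\frac{w(t,z)-\phi}{\max\{\alpha/4,\ \langle\nabla g(z),\phi-w(t,z)\rangle\}},\qquad z(0)=y(0).\tag{15}$$

We recall the standard $W^{1,1}$ estimate for running maxima $M_i=\max_{s\le t}\psi_i^+(s)$. Since $\dot M_i=0$ where $M_i>\psi_i$, we have almost everywhere
$$|\dot M_1-\dot M_2|+\frac d{dt}\big|(M_1-\psi_1)-(M_2-\psi_2)\big|\le|\dot\psi_1-\dot\psi_2|.$$
Hence $[M_1-M_2]_t\le[\psi_1-\psi_2]_t$. It follows that, when $(y,z)$ changes, the right side of (15) changes in $L^1[0,t]$ by at most
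$$C[\Delta y]_t+C\int_0^t(1+k)|\Delta z|\,ds.$$
So (15) has a unique solution, and $[\Delta z]_t\le C[\Delta y]_t$.

We claim that $g(z)=\psi-L-\kappa e$. Consider an initial interval on which the two sides differ by at most $\alpha/2$. At almost every point of it where $\dot L>0$, we have $\psi=(1-\kappa)L$ and
$$(1-\kappa)\dot L=\langle\nabla g(z),\phi\rangle+\kappa\dot e.$$
For small $\kappa$, the first equality gives $|g(z)|\le\alpha$. The second then gives
$$\langle\nabla g(z),\phi-w\rangle\ge\max\{\alpha/4,\dot L\}.$$
Thus $\dot z$ is a convex combination of $\phi$ and $w$, and $\frac d{dt}g(z)=\langle\nabla g(z),\phi\rangle-\dot L$. Both conclusions are obvious where $\dot L=0$. So the claimed identity holds on the interval, and by continuation on $[0,1]$. We conclude that
$$z\in S_G,\qquad g(z)\le-\kappa(e+L).\tag{16}$$

By Gronwall's inequality, $[z-y]_t\le CL(t)$. Also $\psi\le g(y)+\kappa e+C\int_0^t(1+k)|z-y|\,ds$. A second application of Gronwall's inequality yields
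$$L(t)\le C\Big(\max_{s\le t}g^+(y(s))+\kappa e(t)\Big).\tag{17}$$
In addition, $e(z,t)\le e(t)+CL(t)$.

Take $R$ from Theorem 3.1 with accuracy $\varepsilon'\le\kappa$, and define $R_gy=Rz$. Since $z\in S_G$,
$$\|Rz-z\|_t\le\varepsilon'\big(e(t)+CL(t)\big).$$
If $\varepsilon'/\kappa$ is small enough, (16) shows that $Rz$ satisfies the constraint. Properties 1 and 2 follow by composition. The distance estimate follows from (17) and (5) once $\kappa$ is small compared with $\varepsilon$. That estimate also shows that $R_g$ fixes every feasible solution. $\square$
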